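# Approximate Maximization Is Enough for Integrating Additional Knowledge in Sparse Estimation and Multiple Related Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of using additional knowledge about the support of a sparse parameter, such as the edges of several related sparse Gaussian graphical models (sGGMs). The knowledge is an arbitrary family $\mathcal F$ of possible supports, closed under taking subsets. We access it only through an oracle that, given nonnegative weights, returns a member with at least $\alpha$ times the largest weight. The approximation-tolerant framework of model-based compressive sensing also requires a second, "tail" oracle, whose usual form can be NP-hard when the first is easy. We show that the second oracle is never needed. Polylogarithmically many calls to the first produce it, and the logarithm of the number of supports grows only by a factor $O(1/\alpha)$.

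The resulting estimator, BEAK, recovers all signals supported in $\mathcal F$ from $O(\alpha^{-1}\log|\mathcal F|)$ Gaussian measurements. Under Gaussian noise of variance $\sigma^2$ its denoising risk is $O(\alpha^{-1}\sigma^2\log|\mathcal F|)$. For constant $\alpha$ this risk is minimax up to a constant for every family, and the factor $1/\alpha$ is necessary in the oracle model.

We then treat $K$ sGGMs on $p$ nodes with bounded eigenvalues, degree $O(d)$, and shared edges that are perturbed in only a small fraction of the tasks. For constant $\alpha$ and $n\gtrsim d\log p+\log K$ samples per task, BEAK has total squared error $O(\log|\mathcal F|/n)$. Apart from the oracle calls, its running time is nearly linear in $Knp^2$. A matching lower bound holds when $n\gtrsim d^2\log(Kp)$ and the family places no restriction on the free diagonal entries. A variant adapts to an unknown number of errors in the knowledge.

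## 1 Introduction

Gene expression and brain imaging studies measure the same variables in many contexts. Joint sGGM estimation asks for one conditional dependency graph per context. The analyst usually knows something about these graphs in advance: edges follow pathways, pathways overlap, and only a few pathways are active in each context.

JEEK (Wang, Sekhon and Qi, 2018) proposed that one fast algorithm should accept many kinds of knowledge, with no new optimization method designed for each kind. It encodes the knowledge as fixed edge weights. Fixed weights can say that an edge is likely, but they cannot say that edges occur together. The error bound stated for JEEK also keeps a factor $\log(Kp)$ per edge, however informative the knowledge is. This leaves open which knowledge a fast algorithm can use at its full statistical value.

For a family $\mathcal F$ of supports closed under subsets, that value is known. Exhaustive model selection pays order $\log|\mathcal F|$ in total (Birgé and Massart, 2001), instead of $\log N$ for each nonzero coordinate of an $N$-dimensional parameter. Efficient methods fall into three categories.

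1. Convex penalties are designed for particular structures (Danaher et al., 2014; Obozinski and Bach, 2012).
2. Greedy methods need only approximate maximization. Their general guarantees lose a logarithm of the signal strength or of the accuracy (Huang et al., 2011; Jain et al., 2016).
3. Projection methods avoid this loss. They need exact projections (Baraniuk et al., 2010), or both a *head* and a *tail* approximation of the projection (Hegde et al., 2015a).

A head approximation captures a constant fraction of the best possible weight. A tail approximation misses at most a constant times the least possible weight. For overlapping pathways the first is the greedy algorithm for maximum coverage. The second, if it must return a comparable number of pathways, is as hard as approximating set cover.

This paper shows that the head approximation is enough. Its contributions are the following.

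- **General reduction.** Every head oracle yields a tail oracle. The answers lie in a larger family, of size at most $|\mathcal F|^{32/\alpha}$ (Theorem 1).
- **Fast optimization.** One algorithm handles every such family and every loss with restricted strong convexity and smoothness, at any condition number (Theorem 2).
- **Convergence rate.** For Gaussian denoising and constant $\alpha$, the algorithm is minimax up to a constant on every family. Its dependence on $\alpha$ is optimal among oracle algorithms (Theorem 3).
- **Joint sGGMs.** Under bounded eigenvalues and the conditions of Section 3.4, the rate is $\log|\mathcal F|/n$, also when $p\gg n$ (Theorem 4). Unreliable knowledge is covered by Corollary 5.

*Notations.* $\|\cdot\|$ is the Euclidean or Frobenius norm. For $A\subseteq[N]$, $v_A$ is $v$ with the entries outside $A$ set to zero, and $w(A)=\sum_{j\in A}w_j$. The vector $v^2$ is the entrywise square. Logarithms are natural unless marked, and $N\ge2$. Running times count arithmetic operations. All proofs are in the appendix.

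## 2 Background

**Knowledge as a family of supports.** Let $\mathcal F\subseteq\mathcal H$ be families of subsets of $[N]$, both closed under taking subsets, with $|\mathcal F|\ge2$. The knowledge asserts that the true support belongs to $\mathcal F$. The family $\mathcal H$ contains the oracle's answers. The reader may take $\mathcal H=\mathcal F$; the distinction allows bicriteria algorithms. Closure under subsets gives

$$2^{|H|}\le|\mathcal H|\qquad\text{for every }H\in\mathcal H.\tag{1}$$

Thus $\log|\mathcal H|$ accounts for both the size and the location of a support.

**Head oracle.** An $\alpha$-oracle, for $0<\alpha\le1$, maps each $w\in\mathbb R_+^N$ to a set $\mathrm{Head}(w)\in\mathcal H$ such that

$$w(\mathrm{Head}(w))\ \ge\ \alpha\max_{S\in\mathcal F}w(S).\tag{2}$$

**Tail oracle.** A tail oracle returns a set $T$ with $w(T^c)\le C\min_{S\in\mathcal F}w(S^c)$. If $w$ is supported on a member of $\mathcal F$, then $T$ must contain that whole support. Calling (2) repeatedly on the uncovered weight does not give this with a bounded number of sets.

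**Error norm.** The analyses of regularized M-estimators (Negahban et al., 2012) and elementary estimators (Yang et al., 2014) measure noise in a dual norm. We use $\|v\|_{\mathcal H}=\max_{H\in\mathcal H}\|v_H\|$.

## 3 Proposed Method: BEAK

BEAK stands for Boosted Estimator with Approximable Knowledge. It queries the knowledge with a short sequence of weight vectors computed from the data.

### 3.1 Fractionally Covered Supports

For $t\ge1$ define

$$\mathcal H_t=\Big\{T\subseteq[N]:\ \mathbf 1_T\le\sum_{H\in\mathcal H}a_H\mathbf 1_H\ \text{ for some }a\ge0\text{ with }\sum_Ha_H\le t\Big\}.$$

Two properties follow directly from the definition.

- (i) $\mathcal H\subseteq\mathcal H_1$, and $\mathcal H_t$ is closed under subsets. If $T\in\mathcal H_s$ and $T'\in\mathcal H_t$, then $T\cup T'\in\mathcal H_{s+t}$.
- (ii) If $T\in\mathcal H_t$ and $w\ge0$, then $w(T)\le t\max_{H\in\mathcal H}w(H)$. In particular $\|v\|_{\mathcal H_t}\le\sqrt t\,\|v\|_{\mathcal H}$.

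Covering a member of $\mathcal H_t$ by actual members of $\mathcal H$ can take many more than $t$ sets. This is the integrality gap of set cover. Theorem 1 shows that the gap does not affect the order of $\log|\mathcal H_t|$, which is the quantity that matters statistically.

### 3.2 Pruning by Reweighting

The subroutine Cover takes weights $w$ and a guess $\tau>0$ of the least possible missed weight.

> **Algorithm 1: Cover$(w,\tau)$**
>
> 1. Set $\bar w_j=\min(w_j,3\tau)$. If $\bar w([N])\le2\tau$, return $\emptyset$.
> 2. Set all counts $c_j=0$, and set $L=\lceil8\alpha^{-1}\log(2N)\rceil$.
> 3. Repeat $L$ times:
>    - Set $v_j=\bar w_j\min(1,z2^{-c_j})$, with $z>0$ chosen so that $v([N])=2\tau$.
>    - Increase $c_j$ by one for each $j\in\mathrm{Head}(v)$.
> 4. Return $T=\{j:c_j\ge\alpha L/8\}$.

Call $\tau$ *successful* if the returned set satisfies $w(T^c)\le2\tau$.

The routine **Prune$(w)$** returns $\emptyset$ if $w=0$. Otherwise it sorts the candidates

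$$\{2^aw_j:\ w_j>0,\ a=-2,\dots,\lceil\log_2N\rceil\}.$$

If the smallest candidate is successful, Prune returns its set. If not, Prune uses bisection to find an unsuccessful candidate whose successor is successful, and returns the set of the successor. The largest candidate is always successful, so such a pair exists.

### 3.3 Solution of BEAK

Let $\mathcal L$ be a differentiable loss. Given curvature bounds $0<\mu\le\beta$, put

$$\kappa=\beta/\mu,\qquad J=\lceil2\kappa\alpha^{-1}\log(144\kappa)\rceil,\qquad t=J+1+8/\alpha.\tag{3}$$

> **Algorithm 2: BEAK**
>
> Start from $\theta=0$ and $U=\emptyset$. Repeat $R$ times:
>
> 1. Repeat $J$ times: set $g=\nabla\mathcal L(\theta)$, then $U\leftarrow U\cup\mathrm{Head}(g^2)$, then $\theta\leftarrow\theta-g_U/\beta$.
> 2. Set $U\leftarrow\mathrm{Prune}(\theta^2)$, then $\theta\leftarrow\theta_U$.
>
> Return $\hat\theta=\theta$.

### 3.4 BEAK for Multiple sGGMs

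Task $i\in[K]$ supplies $n$ samples from $N(0,(\Omega^{(i)})^{-1})$ on $p\ge2$ nodes, and all samples are independent. They form the rows of $X^{(i)}$. Put $\hat\Sigma^{(i)}=X^{(i)\top}X^{(i)}/n$.

As in JEEK, there is a shared layer, numbered $0$, and one individual layer per task. Let $\{E_e\}$ be the standard orthonormal basis of the symmetric matrices, indexed by positions $e=\{j,k\}$ with $j\le k$. A parameter $\theta=(\theta_{i,e})_{0\le i\le K}$ has $N=(K+1)p(p+1)/2$ coordinates and defines

$$\Phi\theta=(\Theta^{(1)},\dots,\Theta^{(K)}),\qquad\Theta^{(i)}=\sum_e\big(\theta_{0,e}/\sqrt K+\theta_{i,e}\big)E_e.$$

We apply BEAK to the D-trace loss (Zhang and Zou, 2014),

$$\mathcal L(\theta)=\sum_{i=1}^K\Big[\tfrac12\operatorname{tr}\big(\Theta^{(i)}\hat\Sigma^{(i)}\Theta^{(i)}\big)-\operatorname{tr}\Theta^{(i)}\Big].$$

Given an eigenvalue bound $M$, we use $\mu=1/(4M)$, $\beta=3M$ and $R=\lceil\log_2(Kpn)\rceil$. The estimates $\hat\Omega^{(i)}$ are the components of $\Phi\hat\theta$, with entries clipped to $[-M,M]$.

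Fix a degree $d\ge1$ and a possibly empty set $P$ of off-diagonal positions. Let $\Delta$ be either all diagonal coordinates of layer $0$, or all diagonal coordinates of layers $1,\dots,K$. A set of coordinates is **admissible** if it satisfies three conditions.

- **(C-Degree)** Its edges in each layer form a graph of maximum degree at most $d$.
- **(C-Diagonal)** Its diagonal coordinates lie in $\Delta$.
- **(C-Shared)** Its edges in layer $0$ lie in $P$, and each position in $P$ occurs in at most $c_0K$ individual layers.

The constant $c_0$ is fixed in Theorem 4. Condition (C-Shared) makes the shared values identifiable. When $P=\emptyset$ it only says that no edge values are tied across tasks. The family may then still couple the supports of the tasks in any way.

## 4 Theoretical Analysis

**The reduction.**

**Theorem 1.** *Let* Head *be an $\alpha$-oracle.*

*(a) For every $w\in\mathbb R_+^N$,* Prune *returns a set $T\in\mathcal H_{8/\alpha}$ with*

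$$w(T^c)\le4\min_{S\in\mathcal F}w(S^c).$$

*It uses $O(\alpha^{-1}\log^2N)$ oracle calls and $O(\alpha^{-1}N\log^2N)$ further operations.*

*(b) For every $t\ge1$, $\ |\mathcal H_t|\le|\mathcal H|^{4t}$.*

**Error bounds for a general loss.** The structural assumption is the following.

**(C-Curvature)** Whenever $\operatorname{supp}\theta\cup\operatorname{supp}\theta'\in\mathcal H_t$,

$$\tfrac\mu2\|\theta'-\theta\|^2\le\mathcal L(\theta')-\mathcal L(\theta)-\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle\le\tfrac\beta2\|\theta'-\theta\|^2.$$

**Theorem 2.** *Suppose (C-Curvature) holds with $t$ as in (3). For every $\theta^*$ with support in $\mathcal F$,*

$$\|\hat\theta-\theta^*\|\le2^{-R}\|\theta^*\|+\frac{15}{\mu}\|\nabla\mathcal L(\theta^*)\|_{\mathcal H_t}\le2^{-R}\|\theta^*\|+\frac{15\sqrt t}{\mu}\|\nabla\mathcal L(\theta^*)\|_{\mathcal H}.$$

The statement is deterministic, and $\theta^*$ need not minimize any population loss.

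**Optimality.** In the next theorem $C$ and $c$ are universal constants.

**Theorem 3.**

*(a) Let $A\in\mathbb R^{m\times N}$ have independent $N(0,1/m)$ entries, with $m\ge C\alpha^{-1}\log|\mathcal H|$. With probability at least $1-e^{-cm}$, the following holds for all $\theta^*$ supported in $\mathcal F$ and all $e\in\mathbb R^m$. Given $y=A\theta^*+e$, BEAK with the least-squares loss, $\mu=1/2$ and $\beta=3/2$ returns*

$$\|\hat\theta-\theta^*\|\le2^{-R}\|\theta^*\|+37\|e\|.$$

*(b) Let $y\sim N(\theta^*,\sigma^2I)$ with $\theta^*$ supported in $\mathcal F$. BEAK with the loss $\frac12\|y-\theta\|^2$, $\mu=\beta=1$ and $R=\lceil\log_2(1+\|y\|/\sigma)\rceil$ has risk at most $C\alpha^{-1}\sigma^2\log|\mathcal H|$. Every estimator has worst-case risk at least $\sigma^2\log|\mathcal F|/16$.*

*(c) Let $1/\alpha\ge2$ be an integer. Consider any denoising algorithm that accesses the family only through an $\alpha$-oracle, with no limit on calls or time. There are a family $\mathcal F=\mathcal H$, an $\alpha$-oracle for it, and a $\theta^*$ supported in $\mathcal F$, on which the algorithm has risk at least $\sigma^2\log|\mathcal F|/(50\alpha)$.*

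**Error bounds for multiple sGGMs.**

**Theorem 4.** *Fix $M\ge2$. There are constants $c,C>0$ depending only on $M$ such that the following holds with $c_0=c\alpha$. Suppose every member of $\mathcal H$ is admissible. Consider the models $(\Omega^{(i)})_i=\Phi\theta^*$ with $\operatorname{supp}\theta^*\in\mathcal F$ and all eigenvalues in $[1/M,M]$.*

*(a) If $n\ge C(\alpha^{-1}d\log p+\log K)$, then for every such model*

$$\mathbb E\sum_{i=1}^K\|\hat\Omega^{(i)}-\Omega^{(i)}\|^2\le\frac{C\log|\mathcal H|}{\alpha n}.$$

*For fixed $M$ and $\alpha$, BEAK uses $O(\log^3(Nn))$ oracle calls and $O\big(Kp^2(n+d\log(Nn)+\log^3(Nn))\big)$ further operations.*

*(b) Suppose $S\cup\Delta\in\mathcal F$ for every $S\in\mathcal F$, and $n\ge Cd^2\log N$. Then every estimator has expected error at least $\log|\mathcal F|/(384n)$ on some such model.*

For constant $\alpha$ and $\mathcal H=\mathcal F$, the error averaged over tasks is therefore $O(\log|\mathcal F|/n_{tot})$, where $n_{tot}=Kn$. A shared edge is counted once. The covariance matrices are not assumed sparse.

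**Unreliable knowledge.** Suppose now that the true support $S^*$ may lie outside $\mathcal F$. Let $r$ be the least number of its off-diagonal coordinates missed by a member of $\mathcal F$. Let $s$ be its total number of off-diagonal coordinates. Write $h(r)=r\log(eN/r)$, with $h(0)=0$.

**Corollary 5.** *Keep the eigenvalue, admissibility and sample size conditions of Theorem 4(a), with $C$ also depending on $\alpha$ and $\delta\in(0,1)$. Suppose that $\Delta\in\mathcal F$, that $S^*$ is admissible, and that a bound $D\ge\log|\mathcal H|$ is known. There is an estimator, not using $r$ or $s$, such that with probability at least $1-\delta$,*

$$\sum_{i=1}^K\|\hat\Omega^{(i)}-\Omega^{(i)}\|^2\le\frac Cn\min\big\{D+h(r),\ |\Delta|+h(s)\big\}.$$

*Its cost exceeds the cost in Theorem 4(a) by a factor polylogarithmic in $N$.*

Each missed edge costs a logarithmic term. Entirely wrong knowledge still leaves the usual sparse rate.

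## 5 Connecting to Relevant Studies

| Method | Access to the knowledge | Complexity in the guarantee |
|---|---|---|
| JEEK | fixed edge weights | $\log(Kp)$ per edge |
| Model-based recovery | exact projection | $\log\lvert\mathcal F\rvert$ |
| Approximation-tolerant recovery | head and tail oracles | log-size of the oracles' ranges |
| Structured greedy methods | greedy maximization | model complexity times a logarithm |
| BEAK | head oracle | $\alpha^{-1}\log\lvert\mathcal H\rvert$ |

**JEEK (Wang et al., 2018).** We take from JEEK the shared and individual layers, and the aim of a single algorithm for different kinds of knowledge. Its weights are fixed in advance. Ours are recomputed from the data, which lets them exploit dependence between edges.

**Approximation-tolerant recovery (Hegde et al., 2015a).** This is the closest earlier work. It introduced the two oracles, showed that a tail oracle alone does not make iterative hard thresholding succeed, and amplified head oracles by repetition. Both oracles were then built for particular models, including graph sparsity (Hegde et al., 2015b). To our knowledge, no general reduction from tail to head approximation with only a constant-factor loss in complexity was known.

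**Overlapping groups.** Huang et al. (2011) and Jain et al. (2016) allow arbitrary overlaps, with the logarithmic loss mentioned above. Bah et al. (2021) obtain head and tail approximations when each coordinate lies in a bounded number of groups. Rao et al. (2011) study the latent group lasso; in their formal setting, every group that meets the support counts as active. Traonmilin et al. (2021) study the choice of the best convex regularizer for a model. BEAK is not a convex program.

**Sources of the techniques.** Algorithm 1 is a form of smooth boosting (Impagliazzo, 1995; Servedio, 2003; Barak et al., 2009). Deriving fractional covers from approximation algorithms is the idea of Carr and Vempala (2002). The logistic inequality in Lemma 6 is due to Barvinok and Samorodnitsky (2007). The inner loop of Algorithm 2 is analyzed like the greedy methods of Shalev-Shwartz et al. (2010), and Corollary 5 uses the method of Lepski (1990). The new step is to stop at a fractional cover and to count the sets that such covers can produce.

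## 6 Case Studies

**Case study I: arbitrary overlapping groups.** Suppose the support lies in the union of $a$ out of $Q$ known groups, each of size at most $b$. Then $\log|\mathcal F|\le a(b+\log(eQ/a))$, and greedy maximum coverage gives $\alpha=1-1/e$. By Theorem 3(a),

$$m=O\big(a\,(b+\log(eQ/a))\big)$$

Gaussian measurements suffice for uniform, stable recovery in polynomial time, whatever the overlaps.

A tail oracle whose answers lie in unions of $O(a)$ groups could not give this result unless P = NP. Applied to the all-ones weight vector, it would approximate the optimal value of set cover within a constant, which is NP-hard (Dinur and Steurer, 2014).

**Case study II: weighted blocks.** Give each block $G$ of a known list a code length $\ell_G$, with $\sum_Ge^{-\ell_G}\le1$. Let $\mathcal F$ consist of the subsets of unions $\bigcup_{G\in I}G$ with $\sum_{G\in I}(|G|+\ell_G)\le s$. This is the block coding model of Huang et al. (2011). Blocks of size one correspond to knowledge given as edge weights. We have

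$$|\mathcal F|\le\sum_Ie^{s-\sum_{G\in I}\ell_G}=e^s\prod_G(1+e^{-\ell_G})\le e^{s+1}.$$

Budgeted maximum coverage has a constant-factor approximation (Khuller et al., 1999). Hence every explicitly listed block code admits polynomial-time recovery from $O(s+1)$ measurements and denoising risk $O(\sigma^2(s+1))$.

**Case study III: context-specific pathways.** Take $Q$ known, overlapping pathways of at most $b$ genes each. In every task the edges lie within at most $a$ unknown active pathways. Let the diagonal be shared and let $P=\emptyset$. Then $d=ab$ is a valid degree bound, and running the greedy algorithm in each task gives $\alpha=1-1/e$. Under the eigenvalue and sample size conditions of Theorem 4(a), the error is

$$O\Big(\frac{p+Ka\,(b^2+\log(eQ/a))}{n}\Big).$$

The bound from sparsity alone has $Kab^2\log p$ in place of the second term of the numerator.

## 7 Conclusions

Knowledge about supports can be used at the optimal denoising rate, up to a constant, whenever a linear weight can be maximized over it within a constant factor. The same algorithm covers compressive sensing and joint sGGM estimation under the conditions stated above.

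The results have limits. They concern supports in a fixed parametrization, not general unions of subspaces. The necessity of the factor $1/\alpha$ is proved only for oracle access. The sGGM lower bound requires more samples than the upper bound. The constants are not optimized, and we report no experiments.

---

# Appendix

## A Proof of Theorem 1

### A.1 Part (a)

Put $\mathrm{opt}=\min_{S\in\mathcal F}w(S^c)$, and let $S$ attain it.

**Every output lies in $\mathcal H_{8/\alpha}$.** If $H_1,\dots,H_L$ are the oracle's answers, then $\mathbf 1_T\le\frac8{\alpha L}\sum_\ell\mathbf 1_{H_\ell}$. The coefficients sum to $8/\alpha$.

**Every $\tau\ge\mathrm{opt}$ is successful.** A set with $\bar w$-weight at most $2\tau$ contains no clipped coordinate, so its $w$-weight is the same. It therefore suffices to show $\bar w(T^c)\le2\tau$. This is clear if the algorithm stops in step 1.

Otherwise discard the coordinates with $\bar w_j=0$. The number $z$ exists by continuity, since $\bar w([N])>2\tau$. Define

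$$\mathcal U=\{u:\ 0\le u\le\bar w,\ u([N])=2\tau\},\qquad F_c(u)=\sum_ju_j\Big(c_j\log2+\log\frac{u_j}{\bar w_j}\Big),$$

and let $\Psi(c)=\min_{u\in\mathcal U}F_c(u)$.

Let $v\in\mathcal U$ be the vector used at counts $c$. Then $c_j\log2+\log(v_j/\bar w_j)=\log z-(\log z-c_j\log2)_+$. For $u\in\mathcal U$, since $u$ and $v$ have the same total,

$$F_c(u)-F_c(v)-\sum_ju_j\log\frac{u_j}{v_j}=\sum_j(v_j-u_j)(\log z-c_j\log2)_+\ge0.\tag{4}$$

The inequality holds because $v_j=\bar w_j\ge u_j$ whenever the last factor is positive. In particular $\Psi(c)=F_c(v)$.

Let $H=\mathrm{Head}(v)$. Let $v'$ equal $v/2$ on $H$ and $v$ elsewhere. By (4) and the inequality $x\log(x/y)\ge x-y$,

$$F_{c+\mathbf 1_H}(u)\ge\Psi(c)+\sum_ju_j\log\frac{u_j}{v_j'}\ge\Psi(c)+\frac{v(H)}2.$$

Since $v\le w$, we have $v(S)\ge2\tau-w(S^c)\ge\tau$, and so $v(H)\ge\alpha\tau$. Each round therefore increases $\Psi$ by at least $\alpha\tau/2$.

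Initially $\Psi(0)=2\tau\log(2\tau/\bar w([N]))\ge-2\tau\log(2N)$. By the choice of $L$, the final counts satisfy

$$\Psi(c)\ge\alpha\tau L/2-2\tau\log(2N)\ge\alpha\tau L/4.$$

Suppose $\bar w(T^c)>2\tau$. Then $u=2\tau\bar w_{T^c}/\bar w(T^c)$ belongs to $\mathcal U$. All terms $u_j\log(u_j/\bar w_j)$ are nonpositive, and $c_j<\alpha L/8$ on $T^c$. Hence

$$\Psi(c)\le2\tau(\log2)\,\alpha L/8<\alpha\tau L/4,$$

a contradiction.

**The search.** The largest candidate is at least $w([N])\ge\mathrm{opt}$, so it is successful. If the smallest candidate is successful, then $w(T^c)$ is less than the smallest positive weight, so $w(T^c)=0$.

Otherwise bisection finds adjacent candidates $\tau_-<\tau_+$, with $\tau_-$ unsuccessful and $\tau_+$ successful. Then $0<\tau_-<\mathrm{opt}$. If $w_j$ is the largest weight outside $S$, then $w_j\le\mathrm{opt}\le Nw_j$. So some candidate lies in $[\mathrm{opt},2\,\mathrm{opt}]$, and therefore $\tau_+\le2\,\mathrm{opt}$. This gives $w(T^c)\le4\,\mathrm{opt}$.

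There are $O(N\log N)$ candidates, so Cover is run $O(\log N)$ times. The equation for $z$ is monotone and piecewise linear with at most $N$ breakpoints. It is solved in $O(N)$ operations by repeated median selection. This gives the stated cost. ∎

### A.2 Part (b)

Let $\xi_1,\dots,\xi_N$ be independent standard logistic variables, so that $\Pr(\xi_j>x)=1/(1+e^x)$.

**Lemma 6** (Barvinok and Samorodnitsky). *Every nonempty family $\mathcal G$ of subsets of $[N]$ satisfies $\log|\mathcal G|\le\mathbb E\max_{T\in\mathcal G}\xi(T)$.*

*Proof.* Use induction on $N$; the case $N=0$ is trivial. Split $\mathcal G$ into the sets without $N$ and the sets with $N$. If one part is empty, use $\mathbb E\xi_N=0$ and the induction hypothesis.

Otherwise let $m_0$ and $m_1$ be the maxima over the two parts, with the term $\xi_N$ omitted. Integrating over $\xi_N$ gives

$$\mathbb E_{\xi_N}\max(m_0,m_1+\xi_N)=\log(e^{m_0}+e^{m_1}).$$

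The right side is convex and increasing in $(m_0,m_1)$. Jensen's inequality and the induction hypothesis finish the proof. ∎

For $T\in\mathcal H_t$, property (ii) and closure under subsets give

$$\xi(T)\le\xi_+(T)\le t\max_{H\in\mathcal H}\xi_+(H)=t\max_{H\in\mathcal H}\xi(H).$$

Since $\mathbb Ee^{\xi_j/2}=\pi/2<2$, Jensen's inequality and (1) give

$$\mathbb E\max_{H\in\mathcal H}\xi(H)\le2\log\sum_{H\in\mathcal H}2^{|H|}\le4\log|\mathcal H|.$$

Apply Lemma 6 to $\mathcal G=\mathcal H_t$. ∎

## B Proof of Theorem 2

Let $S=\operatorname{supp}\theta^*$ and $\lambda=\|\nabla\mathcal L(\theta^*)\|_{\mathcal H_t}$. Each round starts with $\operatorname{supp}\theta\subseteq U\in\mathcal H_{8/\alpha}$. By property (i), $U\cup S\in\mathcal H_t$ throughout the round. So (C-Curvature) applies to every pair of vectors used below.

**One inner step.** Write $\Gamma=\mathcal L(\theta)-\mathcal L(\theta^*)$ and $U'=U\cup\mathrm{Head}(g^2)$. By (2),

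$$\|g_{U'}\|^2\ge\max\{\|g_U\|^2,\ \alpha\|g_S\|^2\}\ge\tfrac\alpha2\|g_{U\cup S}\|^2.$$

The lower curvature bound gives $\Gamma\le\|g_{U\cup S}\|^2/(2\mu)$. The upper bound shows that the step lowers the loss by at least $\|g_{U'}\|^2/(2\beta)$. Thus the new value of $\Gamma$ is at most $(1-\frac\alpha{2\kappa})\Gamma$, whatever the sign of $\Gamma$.

**One round.** Let $\theta^0$ and $\theta^J$ be the iterates before and after the inner loop. Let $\Gamma_0,\Gamma_J$ be their loss gaps and $\varepsilon_0,\varepsilon_J$ their distances from $\theta^*$. Then $\Gamma_J\le\rho\,\Gamma_0$, where $\rho=(1-\frac\alpha{2\kappa})^J\le1/(144\kappa)$. Expanding the loss at $\theta^*$ gives

$$\Gamma_0\le\lambda\varepsilon_0+\frac\beta2\varepsilon_0^2\le\beta\varepsilon_0^2+\frac{\lambda^2}{2\beta},\qquad\Gamma_J\ge\frac\mu2\varepsilon_J^2-\lambda\varepsilon_J\ge\frac\mu4\varepsilon_J^2-\frac{\lambda^2}\mu.$$

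Hence $\varepsilon_J^2\le4\kappa\rho\,\varepsilon_0^2+6\lambda^2/\mu^2$, and so $\varepsilon_J\le\varepsilon_0/6+\sqrt6\,\lambda/\mu$.

By Theorem 1(a), pruning moves $\theta^J$ by at most $2\|\theta^J_{S^c}\|\le2\varepsilon_J$. The error after the round is therefore at most

$$3\varepsilon_J\le\varepsilon_0/2+3\sqrt6\,\lambda/\mu.$$

Iterate this bound and use $6\sqrt6<15$. The second inequality of the theorem is property (ii). ∎

## C Proof of Theorem 3

We use a standard fact (Davidson and Szarek, 2001). With probability at least $1-2e^{-u^2/2}$, all singular values of an $m\times k$ standard Gaussian matrix with $k\le m$ lie within $\sqrt k+u$ of $\sqrt m$.

### C.1 Upper bounds

**Part (a).** Here $\kappa=3$ and $t=O(1/\alpha)$. By (1) and property (ii), each member of $\mathcal H_t$ has at most $t\log_2|\mathcal H|$ elements. By Theorem 1(b) there are at most $|\mathcal H|^{4t}$ members. A union bound shows that, with probability at least $1-e^{-cm}$,

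$$\tfrac12\|v\|^2\le\|Av\|^2\le\tfrac32\|v\|^2\quad\text{for all }v\text{ supported in }\mathcal H_t.$$

This is (C-Curvature) for the loss $\frac12\|y-A\theta\|^2$. It also gives $\|A^\top e\|_{\mathcal H_t}\le\sqrt{3/2}\,\|e\|$. Apply Theorem 2.

**Part (b).** Write $y=\theta^*+\sigma g$. Here $t\le20/\alpha$. Since $\mathbb Ee^{g_j^2/4}=\sqrt2$, inequality (1) gives

$$\mathbb E\|g\|_{\mathcal H}^2\le4\log\sum_{H\in\mathcal H}2^{|H|/2}\le6\log|\mathcal H|.$$

Also $\|\theta^*\|\le\|y\|+\sigma\|g\|_{\mathcal H}$, so $2^{-R}\|\theta^*\|\le\sigma(1+\|g\|_{\mathcal H})$. Theorem 2 gives the upper bound.

### C.2 A lower bound for every family

**Lemma 7.** *Let $\mathcal F$ be closed under subsets, with $|\mathcal F|\ge2$, and put $B=2\sqrt{\log(20N)}$. Suppose that for each $x$ with $\operatorname{supp}x\in\mathcal F$ and $\|x\|_\infty\le\sigma B$, the data $Y$ have a law $P_x$ with $\mathrm{KL}(P_x\|P_0)\le\|x\|^2/(2\sigma^2)$. Then every estimator of $x$ has worst-case risk at least $\sigma^2\log|\mathcal F|/16$.*

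*Proof.* Let $g\sim N(0,I_N)$. The inequality $(a+u)^2\le2a^2+2u^2$ gives $\Pr(|g_j|>a)\ge e^{-a^2}/\sqrt2$ for $a\ge0$. Consequently, for $u\ge0$,

$$\Pr(2g_j^2>u)\ge e^{-u/2}/\sqrt2\ge1/(1+e^u).$$

So $2g_j^2$ stochastically dominates $(\xi_j)_+$. Lemma 6 then gives $\mathbb E\max_{S\in\mathcal F}\|g_S\|^2\ge\frac12\log|\mathcal F|$.

Put $\bar g_j=g_j\mathbf 1\{|g_j|\le B\}$. By Cauchy–Schwarz, $\mathbb E\|g-\bar g\|^2\le N\sqrt3\,e^{-B^2/4}=\sqrt3/20$. Choose $S\in\mathcal F$ to maximize $\|\bar g_S\|$, as a function of the absolute values of $g$ only. Put $v=\bar g_S$. Then

$$V:=\mathbb E\|v\|^2\ge\tfrac12\log|\mathcal F|-\sqrt3/20\ge\tfrac14\log|\mathcal F|.$$

Use the prior $x=\sigma v/\sqrt2$. The mutual information satisfies $I(g;Y)\le\mathbb E\,\mathrm{KL}(P_x\|P_0)\le V/4$. Any law with mean $a$ has divergence at least $\|a\|^2/2$ from $N(0,I)$. Applying this to the posterior of $g$ gives $\mathbb E\|\mathbb E[g\mid Y]\|^2\le V/2$.

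Given the absolute values of $g$, the signs of the coordinates where $v$ vanishes are independent of $Y$. Hence $\mathbb E[g\mid Y]=\mathbb E[v\mid Y]$. The Bayes risk is therefore

$$\frac{\sigma^2}2\Big(V-\mathbb E\|\mathbb E[v\mid Y]\|^2\Big)\ge\frac{\sigma^2V}4.\qquad∎$$

Taking $P_x=N(x,\sigma^2I)$ proves the lower bound in part (b).

### C.3 Part (c)

Put $q=1/\alpha$, and let $k$ be any multiple of $q$. Split $N=k2^q$ coordinates into $k$ blocks of size $2^q$. For each set $S$ containing one coordinate from each block, let

$$\mathcal F_S=\{T:T\subseteq S\}\cup\{T:|T|\le k/q\}.$$

Then $|\mathcal F_S|\le2^k+(eq2^q)^{k/q}\le e^{2k}$.

The rule that returns the $k/q$ heaviest coordinates is an $\alpha$-oracle for every $\mathcal F_S$, and it does not depend on $S$. With this oracle, the algorithm is one fixed estimator for all $S$.

Apply Lemma 7 to the family of all subsets of all such sets $S$, which has $(2^q+1)^k$ members. For some $S$ and some $\theta^*$ supported in $S$, the risk is at least

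$$\frac{\sigma^2qk\log2}{16}\ge\frac{\sigma^2\log|\mathcal F_S|}{50\alpha}.\qquad∎$$

## D Proofs for Multiple sGGMs

Here $\kappa=12M^2$, so $t\le C/\alpha$. Choose $c$ small enough that $c_0t\le1/4$.

### D.1 Curvature

By property (ii), a member of $\mathcal H_t$ has degree at most $td$ in each layer. It satisfies (C-Diagonal), its shared edges lie in $P$, and each position in $P$ occurs in at most $K/4$ individual layers.

Let $\theta$ be supported on such a set. At each position $e$,

$$\Big|\frac{2\theta_{0,e}}{\sqrt K}\sum_{i\ge1}\theta_{i,e}\Big|\le|\theta_{0,e}|\Big(\sum_{i\ge1}\theta_{i,e}^2\Big)^{1/2}\le\frac12\sum_{i\ge0}\theta_{i,e}^2.$$

Therefore

$$\tfrac12\|\theta\|^2\le\|\Phi\theta\|^2\le\tfrac32\|\theta\|^2.\tag{5}$$

Each column of each $\Theta^{(i)}$ has at most $2td+1$ nonzero entries. Let $\mathcal E$ be the event that

$$\frac{\|v\|^2}{2M}\le v^\top\hat\Sigma^{(i)}v\le2M\|v\|^2$$

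for all $i$ and all vectors $v$ with at most $2td+1$ nonzero entries. The singular value bound and a union bound give $\Pr(\mathcal E^c)\le e^{-c'n}$ under the assumption on $n$, for a universal $c'>0$. On $\mathcal E$, summing over columns and using (5) proves (C-Curvature) with $\mu=1/(4M)$ and $\beta=3M$.

### D.2 Noise

Put $Z^{(i)}=X^{(i)}\Omega^{(i)}$ and $W^{(i)}=X^{(i)\top}Z^{(i)}/n-I$. The gradient $G=\nabla\mathcal L(\theta^*)$ satisfies

$$\langle G,\theta\rangle=\sum_i\langle W^{(i)},\Theta^{(i)}\rangle\quad\text{for all }\theta.$$

**Lemma 8.** *For $H\in\mathcal H$ let $H^\circ=H\setminus\Delta$. For every $u\ge0$,*

$$\Pr\Big(\mathcal E\ \text{ and }\ \max_{H\in\mathcal H}\|G_{H^\circ}\|^2>\frac{192M^2}n\big(\tfrac32\log|\mathcal H|+u\big)\Big)\le e^{-u}.$$

*Moreover, $\mathbb E\|G_\Delta\|^2\le2M^2|\Delta|/n$.*

*Proof.* Fix $H$. Choose $A\subseteq[p]$ by including each node independently with probability $1/2$. Define a vector $V^A$ supported on $H^\circ$ by

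$$\langle V^A,\theta\rangle=\frac1n\sum_i\big\langle X^{(i)}_A\Theta^{(i)}_{A,A^c},\ Z^{(i)}_{A^c}\big\rangle\quad\text{for }\operatorname{supp}\theta\subseteq H^\circ.$$

Here the subscripts on $X$ and $Z$ select columns. Each ordered pair of distinct nodes lies in $A\times A^c$ with probability $1/4$. Hence $G_{H^\circ}=4\,\mathbb E_AV^A$.

A row of $X^{(i)}$ and the same row of $Z^{(i)}$ have cross-covariance $I$. So $Z^{(i)}_{A^c}$ is independent of $X^{(i)}_A$, and its rows have covariance at most $MI$.

Let $\mathcal E_A\supseteq\mathcal E$ be the event that the upper bound in $\mathcal E$ holds for vectors supported in $A$. This event depends only on the matrices $X^{(i)}_A$. Conditionally on these matrices, $V^A$ is a centered Gaussian vector. On $\mathcal E_A$, by (5),

$$\operatorname{Var}\langle V^A,\theta\rangle\le\frac M{n^2}\sum_i\|X_A^{(i)}\Theta^{(i)}_{A,A^c}\|^2\le\frac{3M^2}n\|\theta\|^2.$$

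Thus $\mathbb E\big[\mathbf 1_{\mathcal E_A}\exp(n\|V^A\|^2/(12M^2))\big]\le2^{|H|/2}$. Jensen's inequality over $A$, together with (1), gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\exp\Big(\frac{n\|G_{H^\circ}\|^2}{192M^2}\Big)\Big]\le|\mathcal H|^{1/2}.$$

Markov's inequality and a union bound over $H$ prove the first claim.

Each $W^{(i)}_{jj}$ is centered, with variance $(\Sigma^{(i)}_{jj}\Omega^{(i)}_{jj}+1)/n\le2M^2/n$, where $\Sigma^{(i)}=(\Omega^{(i)})^{-1}$. By independence of the tasks, the same bound holds for $K^{-1/2}\sum_iW^{(i)}_{jj}$. This proves the second claim. ∎

### D.3 Proof of Theorem 4

**Part (a).** The true support contains $\Delta$, so $|\Delta|\le\log_2|\mathcal H|$. Integrating the tail bound in Lemma 8 gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|G\|_{\mathcal H}^2\big]\le C\log|\mathcal H|/n.$$

By (5), $\|\theta^*\|^2\le2KpM^2$, so $4^{-R}\|\theta^*\|^2\le2M^2/n$. Theorem 2 and (5) now bound the expected error on $\mathcal E$ by $C\log|\mathcal H|/(\alpha n)$.

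Clipping does not increase the error, and it bounds the error by $4Kp^2M^2$. So $\mathcal E^c$ contributes at most $4Kp^2M^2e^{-c'n}\le C/n$.

Forming the sample covariances costs $O(Knp^2)$. Each gradient costs $O(Kp^2td)$, because the iterates have sparse columns. There are $JR$ gradients and $R$ calls to Prune, which gives the stated cost.

**Part (b).** Put $\sigma^2=1/(3n)$. For $x$ as in Lemma 7, consider the precision matrices $(I,\dots,I)+\Phi x$. Their parameter is supported on $\operatorname{supp}x\cup\Delta\in\mathcal F$.

Each row of each perturbation has at most $2d+1$ nonzero entries, each at most $2\sigma B$ in absolute value. For $n\ge Cd^2\log N$, all eigenvalues therefore lie in $[1/2,3/2]$.

On this interval $1/\nu-1+\log\nu\le2(\nu-1)^2$. By the formula for the divergence between Gaussians and by (5),

$$\mathrm{KL}(P_x\|P_0)\le n\|\Phi x\|^2\le\|x\|^2/(2\sigma^2).$$

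Given any estimator $\hat\Omega$, choose $\hat x$ supported in $\mathcal F$ so that $(I,\dots,I)+\Phi\hat x$ is nearest to $\hat\Omega$. The difference $\hat x-x$ is supported in $\mathcal H_2$. The triangle inequality and (5) give

$$\|\hat x-x\|^2\le8\sum_i\|\hat\Omega^{(i)}-\Omega^{(i)}\|^2.$$

Lemma 7 yields the lower bound $\sigma^2\log|\mathcal F|/128=\log|\mathcal F|/(384n)$. ∎

### D.4 Proof of Corollary 5

Let $\mathcal S_a$ be the family of admissible sets with at most $a$ off-diagonal coordinates. Then $\log|\mathcal S_a|\le|\Delta|+h(a)$.

Each allowed off-diagonal coordinate is subject to at most four capacity constraints: its two endpoints, its position, and the total $a$. Greedy selection by weight, with $\Delta$ added, is therefore a $1/4$-oracle for $\mathcal S_a$ (Korte and Hausmann, 1978).

Write $\mathcal F\vee\mathcal S_a$ for the family of unions of one member of each. The heavier of the two oracles' answers is an $(\alpha/5)$-oracle for it, with answers in $\mathcal H\vee\mathcal S_a$. The degree bound and the constant in (C-Shared) at most double. This is covered by taking $c$ smaller and $C$ larger.

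Let $a$ range over $0$, $N$, and the powers of two below $N$. List the families $\mathcal F\vee\mathcal S_a$, with complexity $D+|\Delta|+h(a)$, and the families $\mathcal S_a$, with complexity $|\Delta|+h(a)$. Sort them so that the complexities satisfy $D_1\le D_2\le\cdots$.

Run BEAK on the union of the first $\ell$ families, using the heaviest of their oracles' answers. Call the output $\hat\theta_\ell$. Since $h(a)\ge a$, we have $\ell\le CD_\ell$. So the union of the first $\ell$ answer families has log-size at most $D_\ell+\log\ell\le CD_\ell$.

Let $\ell^*$ be the first index whose family contains $S^*$. We have $h(2a)\le2h(a)$ for $2a\le N$, the function $h$ is increasing on $[0,N]$, and $|\Delta|\le D/\log2$. Therefore

$$D_{\ell^*}\le C\min\{D+h(r),\ |\Delta|+h(s)\}.$$

Apply Lemma 8 to the $\ell$-th union with $u=\log(6\ell^2/\delta)$, and apply Markov's inequality to $\|G_\Delta\|^2$. With probability at least $1-\delta$, Theorem 2 then gives

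$$\|\hat\theta_\ell-\theta^*\|\le\varepsilon_\ell:=C\sqrt{D_\ell/n}\qquad\text{for all }\ell\ge\ell^*.$$

Choose the least $\hat\ell$ such that $\|\hat\theta_{\hat\ell}-\hat\theta_\ell\|\le2\varepsilon_\ell$ for all $\ell\ge\hat\ell$. On the event above, $\ell^*$ satisfies this test. Hence $\hat\ell\le\ell^*$ and $\|\hat\theta_{\hat\ell}-\theta^*\|\le3\varepsilon_{\ell^*}$. Since $\|\Phi\theta\|^2\le2\|\theta\|^2$ for every $\theta$, the error bound follows.

There are $O(\log N)$ runs, and each combined oracle call adds $O(\log N)$ greedy selections. This gives the stated cost. ∎

## References

- Bah, B., Kurtz, J. and Schaudt, O. (2021). Discrete optimization methods for group model selection in compressed sensing. *Mathematical Programming*.
- Barak, B., Hardt, M. and Kale, S. (2009). The uniform hardcore lemma via approximate Bregman projections. *SODA*.
- Baraniuk, R., Cevher, V., Duarte, M. and Hegde, C. (2010). Model-based compressive sensing. *IEEE Transactions on Information Theory*.
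- Barvinok, A. and Samorodnitsky, A. (2007). Random weighting, asymptotic counting, and inverse isoperimetry. *Israel Journal of Mathematics*.
- Birgé, L. and Massart, P. (2001). Gaussian model selection. *Journal of the European Mathematical Society*.
- Carr, R. and Vempala, S. (2002). Randomized metarounding. *Random Structures & Algorithms*.
- Danaher, P., Wang, P. and Witten, D. (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. *JRSS B*.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Dinur, I. and Steurer, D. (2014). Analytical approach to parallel repetition. *STOC*.
- Hegde, C., Indyk, P. and Schmidt, L. (2015a). Approximation algorithms for model-based compressive sensing. *IEEE Transactions on Information Theory*.
- Hegde, C., Indyk, P. and Schmidt, L. (2015b). A nearly-linear time framework for graph-structured sparsity. *ICML*.
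- Huang, J., Zhang, T. and Metaxas, D. (2011). Learning with structured sparsity. *JMLR*.
- Impagliazzo, R. (1995). Hard-core distributions for somewhat hard problems. *FOCS*.
- Jain, P., Rao, N. and Dhillon, I. (2016). Structured sparse regression via greedy hard-thresholding. *NIPS*.
- Khuller, S., Moss, A. and Naor, J. (1999). The budgeted maximum coverage problem. *Information Processing Letters*.
- Korte, B. and Hausmann, D. (1978). An analysis of the greedy heuristic for independence systems. *Annals of Discrete Mathematics*.
- Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*.
- Negahban, S., Ravikumar, P., Wainwright, M. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*.
- Obozinski, G. and Bach, F. (2012). Convex relaxation for combinatorial penalties. arXiv:1205.1240.
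- Rao, N., Recht, B. and Nowak, R. (2011). Tight measurement bounds for exact recovery of structured sparse signals. arXiv:1106.4355.
- Servedio, R. (2003). Smooth boosting and learning with malicious noise. *JMLR*.
- Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*.
- Traonmilin, Y., Gribonval, R. and Vaiter, S. (2021). A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.
- Wang, B., Sekhon, A. and Qi, Y. (2018). A fast and scalable joint estimator for integrating additional knowledge in learning multiple related sparse Gaussian graphical models. *ICML*; arXiv:1806.00548.
- Yang, E., Lozano, A. and Ravikumar, P. (2014). Elementary estimators for graphical models. *NIPS*.
- Zhang, T. and Zou, H. (2014). Sparse precision matrix estimation via lasso penalized D-trace loss. *Biometrika*.
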